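# The Price of Polynomial Time in Private Halfspace Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many examples a polynomial-time algorithm needs to privately and properly learn a halfspace in $\mathbb R^d$ with margin $\gamma$. With unbounded computation, $\widetilde O(\min\{d,\gamma^{-2}\}/\varepsilon)$ examples suffice under pure $\varepsilon$-differential privacy. We prove that no polynomial-time learner comes within polylogarithmic factors of this bound unless $\mathsf{NP}\subseteq\mathsf{BPP}$. Assuming the hardness of small-set expansion in hypergraphs, we also determine the exact exponents. Efficient learners need $\gamma^{-3}/\varepsilon$ examples for large margins and $d^2/\varepsilon$ for small margins, and the latter becomes $d^{3/2}/\varepsilon$ under concentrated privacy. We give algorithms that match these lower bounds up to subpolynomial factors at every inverse-polynomial margin. The lower bounds hold for noiseless labels, constant error and constant success probability.

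## 1 Introduction

Learning a halfspace is among the oldest problems in machine learning. Given $n$ independent examples from a distribution $P$ over unit vectors $x\in\mathbb R^d$ and labels $y\in\{\pm1\}$, one seeks $z\in\mathbb R^d$ with small error

$$\operatorname{err}_P(z):=\Pr_{(x,y)\sim P}\big(y\langle z,x\rangle\le0\big),\tag{1}$$

under the promise that some unit vector $z^\star$ has *margin* $y\langle z^\star,x\rangle\ge\gamma$ almost surely. Without privacy, convex programming solves this problem with a near-optimal number of examples. The statistical picture under pure differential privacy (DP) is equally clear: the exponential mechanism [MT07] needs $\widetilde O(D/\varepsilon)$ examples [KLNRS11, NUZ20], where

$$D:=\min\{d,\lfloor\gamma^{-2}\rfloor\}.$$

This mechanism, however, takes time exponential in $D$. Known efficient learners either use polynomially more examples or settle for approximate DP. For parities [KLNRS11] and mean estimation [HKM22], efficient pure-DP algorithms do match the exponential mechanism, which raises the question of whether halfspaces admit one too.

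We answer this question negatively for proper learners, those that output a halfspace. The cost of efficiency is a factor

$$R:=\min\{d,\gamma^{-1}\}.$$

Under a hardness assumption on hypergraph expansion, the polynomial-time sample complexity is $DR/\varepsilon$ for pure DP and $\sqrt D R/\varepsilon$ for concentrated DP, up to subpolynomial factors. For constant $\varepsilon$ and inverse-polynomial $\gamma$, the rates are as follows.

| Margin | Unbounded time | Efficient, concentrated DP | Efficient, pure DP |
|---|---|---|---|
| $\gamma\ge d^{-1/2}$ | $\gamma^{-2}$ | $\gamma^{-2}$ | $\gamma^{-3}$ |
| $d^{-1}\le\gamma\le d^{-1/2}$ | $d$ | $\sqrt d/\gamma$ | $d/\gamma$ |
| $\gamma\le d^{-1}$ | $d$ | $d^{3/2}$ | $d^2$ |

Section 3 establishes the upper bounds with a single noisy perceptron. Section 4 contains our main contribution, a reduction that turns a private learner into a test for whether a matrix has a sparse kernel vector. The reduction writes each label along a secret direction $b$. If no sparse kernel vector exists, every accurate halfspace correlates with $b$. If one exists, almost all information about $b$ lies in a few examples, and privacy forbids that correlation. Applying the test to Label Cover gives NP-hardness, and applying it to hypergraph expansion gives the tight exponents.

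The same exponents bound from below the number of constraints that an efficient private linear programming solver must violate. In particular, solvers built by composing Gaussian mechanisms cannot go polynomially below $d^{3/2}$.

### 1.1 Related work

Nguyen, Ullman and Zakynthinou [NUZ20] learn large-margin halfspaces from $\widetilde O(\gamma^{-2}/\varepsilon)$ examples. Their approximate-DP learner is efficient, while their pure-DP learner takes time exponential in $\gamma^{-2}$. The same division appears in [BMS22]. Combining random projections with private convex optimization [BST14] gives the large-margin upper bounds in the table, which we rederive for completeness.

For small margins, efficient algorithms come from private linear programming. Under approximate DP, Kaplan et al. [KMMST25] violate $\widetilde O(d^5/\varepsilon)$ constraints and ask to close the gap to their linear lower bound. Ene et al. [ENNV25] reduce the exponent to $2$, a bound that [RP26] extends to programs without margin, and Chu and Zhang [CZ26] reach $3/2$. Our concentrated-DP upper bound has this last exponent. Its short analysis also yields the pure-DP bound.

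Computational barriers to private learning are known for specially constructed classes under cryptographic assumptions [BBKN14, BZ16, Bun20]. In particular, Beimel et al. [BBKN14] separate the sample complexities of efficient and inefficient proper private learners using pseudorandom generators. Closest in spirit to our work, Georgiev and Hopkins [GH22] show that private estimators with very small failure probability are robust, and so inherit the computational gaps of robust estimation. That implication gives almost nothing at success probability $2/3$, which is our setting. We use instead a packing argument [HT10] that applies to only one side of a promise problem.

## 2 Preliminaries

**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius norm. Logarithms are natural, and $\widetilde O$ hides factors polylogarithmic in $d$, $1/\gamma$ and $1/\varepsilon$. We take $\varepsilon\le1$. For $p\in[0,1]^m$ and $J\subseteq[m]$, we set $p(J)=\sum_{j\in J}p_j$.

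**Learners.** A *learner* for $(d,\gamma)$ maps $n$ examples to a vector $z\in\mathbb R^d$. For every $P$ with margin $\gamma$, it must achieve $\operatorname{err}_P(z)\le1/4$ with probability at least $2/3$. It is *efficient* if it runs in time $\operatorname{poly}(n,d,\log(1/\gamma))$. We treat arithmetic and Gaussian sampling as exact; Appendix B.1 discusses finite precision in the reductions.

**Differential privacy.** As usual, privacy must hold on all datasets, whether or not they are separable.

**Definition 1** ([DMNS06, BS16]). An algorithm $\mathsf A$ is *$(\varepsilon,\delta)$-DP* if
$$\Pr(\mathsf A(S)\in E)\le e^\varepsilon\Pr(\mathsf A(S')\in E)+\delta$$
for all events $E$ and all $S,S'$ differing in one example. It is *$\varepsilon$-DP* if $\delta=0$. It is *$\varepsilon$-CDP* (that is, $\varepsilon^2/2$-zCDP) if, for all such $S,S'$ and all $\alpha>1$, the Rényi divergence of order $\alpha$ between $\mathsf A(S)$ and $\mathsf A(S')$ is at most $\alpha\varepsilon^2/2$.

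**Lemma 1** ([BS16]).

1. Adding $\mathsf N(0,(s/\varepsilon)^2I)$ noise to a statistic of $\ell_2$-sensitivity $s$ is $\varepsilon$-CDP.
2. An adaptive composition of $k$ algorithms, each $\varepsilon$-CDP, is $\sqrt k\,\varepsilon$-CDP.
3. Every $\varepsilon$-DP algorithm is $\varepsilon$-CDP. Every $\varepsilon$-CDP algorithm is $(\varepsilon^2/2+\varepsilon\sqrt{2\log(1/\delta)},\delta)$-DP for all $\delta\in(0,1)$.
4. If $S,S'$ differ in $t$ examples, then $D_{\rm kl}(\mathsf A(S)\,\|\,\mathsf A(S'))$ is at most $t\varepsilon$ under $\varepsilon$-DP and at most $t^2\varepsilon^2/2$ under $\varepsilon$-CDP.

To treat both notions together, we call an algorithm *$\varepsilon$-private* if it satisfies the notion under consideration, and set

$$\Delta:=D\ \text{ for $\varepsilon$-DP},\qquad\Delta:=\sqrt D\ \text{ for $\varepsilon$-CDP}.$$

**Assumptions.** Our NP-hardness result needs no further hypothesis. The tight exponents rest on the following worst-case assumption.

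**Assumption 1** (Hypergraph expansion). Fix any $\alpha\in(0,1/10)$. Given an $8$-uniform hypergraph with $q$ vertices and at most $q^{1+\alpha}$ edges, no randomized polynomial-time algorithm distinguishes the following cases with probability $2/3$.

- *Expanding:* every set of $t\le q^{1-2\alpha}$ edges covers at least $6t$ vertices.
- *Shrinking:* some set of $t\le q^\alpha$ edges covers fewer than $t$ vertices.

Random hypergraphs are expanding with high probability (Appendix B.3). Assumption 1 therefore follows from the hypergraph Dense versus Random conjecture of Chlamtáč, Dinitz and Makarychev [CDM17], which low-degree lower bounds support [DMW23]. It is also a worst-case variant of the unbalanced expansion assumption of Applebaum, Barak and Wigderson [ABW10].

## 3 Efficient learners for pure and concentrated privacy

Our algorithm alternates between a noisy perceptron [BDMN05] and a change of basis, following the rescaling approach of [DV08]. As in [ENNV25], it records how often each example is violated. It then rescales by a noisy second-moment matrix of the violated examples, a private form of the multi-rank updates in [HR17, DVZ20].

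> **Algorithm 1: Private perceptron with matrix rescaling**
>
> **Input:** unit vectors $u_i=y_ix_i$ for $i\in[n]$, number of rounds $T$, privacy parameter $\varepsilon$.
>
> Set $\varepsilon_0=\varepsilon/\sqrt{2T}$, $\ \beta=\frac2{\varepsilon_0}\big(2\sqrt d+\sqrt{2\log(100T)}\big)$, $\ \eta=1/(20000\beta)$ and $\Sigma_1=I$.
>
> For $t=1,\dots,T$:
>
> 1. Set $u_{t,i}=\Sigma_t^{-1/2}u_i/\|\Sigma_t^{-1/2}u_i\|$ and $w_{t,1}=0$.
> 2. For $s=1,\dots,n^2$, set $V_{t,s}=\{i:\langle u_{t,i},w_{t,s}\rangle\le1\}$, draw $\zeta_{t,s}\sim\mathsf N(0,(2n/\varepsilon_0)^2I)$, and set $w_{t,s+1}=w_{t,s}+\sum_{i\in V_{t,s}}u_{t,i}+\zeta_{t,s}$.
> 3. Set $\pi_{t,i}=n^{-2}|\{s:i\in V_{t,s}\}|$ and $C_t=\sum_i\pi_{t,i}u_{t,i}u_{t,i}^\top$.
> 4. Draw $\Gamma_t\in\mathbb R^{d\times d}$ with i.i.d. $\mathsf N(0,(2/\varepsilon_0)^2)$ entries. Let $\widehat C_t$ be the positive semidefinite part of $C_t+(\Gamma_t+\Gamma_t^\top)/2+\beta I$.
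> 5. Set $Q_t=I+\eta\widehat C_t$ and $\Sigma_{t+1}=\Sigma_t^{1/2}Q_t\Sigma_t^{1/2}$.
>
> **Return** $z=\Sigma_t^{-1/2}w_{t,s}$ for a uniformly random $(t,s)\in[T]\times[n^2]$.

**Proposition 1.** *Algorithm 1 is $\varepsilon$-CDP. Suppose the sample has margin $\gamma$ and, for a large enough numerical constant $C$, either*

- *(a) $T=1$ and $n\ge C\sqrt d/(\gamma\varepsilon)$, or*
- *(b) $T=\lceil200\log(e/\gamma)\rceil$ and $n\ge Cd\sqrt{T(d+\log T)}/\varepsilon$.*

*Then with probability at least $0.77$, we have $\|z\|\le400n^2\sqrt d/\varepsilon_0$, and $\langle u_i,z\rangle\ge\gamma^2/8$ for at least $7n/8$ indices $i$.*

A random projection reduces the dimension to $\widetilde O(D)$. Rounding the output and mixing it with a uniform distribution, as in [LWMW25], then gives pure privacy at the cost of a factor $\widetilde O(\sqrt D)$. Appendix A proves the proposition and the resulting guarantee.

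**Theorem 1.** *For both privacy notions, there is an efficient $\varepsilon$-private learner for $(d,\gamma)$ that uses $n=\widetilde O(\Delta R/\varepsilon)$ examples.*

## 4 Lower bounds

We now show that the factor $R$ in Theorem 1 is the price of efficiency. We first give a general reduction and then apply it to two hard problems. Complete proofs are in Appendix B.

### 4.1 From private learners to sparse kernel vectors

A *kernel instance* consists of a matrix $A$ with $m$ columns, weights $p\in[0,1]^m$ and a tolerance $\tau\in(0,1]$. Its *scale* is

$$H:=\|A\|_F+\big(2+\sqrt{\|p\|_1}\big)/\tau.$$

For $G,W\ge1$, we call the instance

- *$(G,W)$-sparse* if some $\omega$ satisfies $A\omega=0$, $\omega_1=1$, $\|\omega\|\le W$ and $p(\operatorname{supp}\omega)\le1/G$;
- *spread* if every $\theta$ with $\theta_1=1$ and $\|A\theta\|\le1$ satisfies $p(\{j:|\theta_j|\ge\tau\})\ge3$.

The following reduction is unconditional.

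**Proposition 2.** *Let $\mathsf A$ be an $\varepsilon$-private learner for $(d,\gamma)$ that uses $n$ examples. Set $L=\sqrt{2\log(500n)}$ and $c=10^{-6}$, and suppose*

$$D\ge\max\{2m,L^2/c\},\qquad L^2WH\le\frac c\gamma,\qquad n\le\frac{c\,G\Delta}{\varepsilon L^2}.\tag2$$

*There is a test that accepts every spread instance with probability at least $0.6$ and every $(G,W)$-sparse instance with probability at most $0.3$. It calls $\mathsf A$ once and otherwise runs in polynomial time.*

*Sketch of the proof.* We encode a label $y$ as a vector $a$ by adding to $ye_1$ a random element of the row space of $A$ and sparse noise. This is a real-valued analogue of the encryption schemes in [Ale03, ABW10]. The learner sees

$$x=Ba+yb+\xi,$$

where $B$ is a random matrix, $b$ is a secret vector and $\xi$ is Gaussian noise. The term $yb$ makes the data separable with high probability.

For a spread instance, no linear function of $a$ predicts $y$, so an accurate halfspace must correlate with $b$. For a sparse instance, $y=\langle\omega,a\rangle$ on all but about $n/G$ examples, and on these $x=(B+b\omega^\top)a+\xi$. The matrix $B$ thus masks $b$ outside a small group of examples. Correlating with $b$ takes about $D/L^2$ nats of information, which is more than privacy allows that group to supply. ∎

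### 4.2 Lower bounds from NP-hardness

In the next two theorems, $\gamma=d^{-r}$ for an arbitrary constant $r>0$, and $\varepsilon=\varepsilon(d)\ge1/\operatorname{poly}(d)$. A learner must work for all large $d$.

**Theorem 2.** *Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, there is no constant $C$ for which an efficient $\varepsilon$-DP learner uses $n\le D(\log d)^C/\varepsilon$ examples.*

Taking $r=1/2$ rules out both $\widetilde O(d/\varepsilon)$ and $\widetilde O(\gamma^{-2}/\varepsilon)$. The proof encodes Label Cover by linear equations, following Arora et al. [ABSS97].

### 4.3 Tight lower bounds from hypergraph expansion

**Theorem 3.** *Under Assumption 1, for either privacy notion and every constant $\phi\in(0,1)$, no efficient $\varepsilon$-private learner uses*

$$n\le\frac{\Delta R^{1-\phi}}\varepsilon$$

*examples.*

*Sketch of the proof.* Let $A$ be a multiple of the incidence matrix. A shrinking set of edges is linearly dependent, so it supports a very sparse kernel vector. In an expanding hypergraph, every approximate kernel vector has nearly $q$ entries of magnitude at least roughly $1/q$. Both $G$ and $WH$ are therefore $q^{1\pm O(\alpha)}$, and we may take $q\approx R$ in Proposition 2. ∎

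Theorems 1 and 3 give the last two columns of the table. The lower bound also applies to linear programming.

**Corollary 1.** *Consider an efficient $\varepsilon$-private algorithm whose input is a system $\langle u_i,z\rangle>0$ in $d$ variables with margin $1/d$. Suppose it satisfies all but $k=k(d)$ constraints with probability $3/4$. Under Assumption 1, for every $\phi\in(0,1/2)$, it cannot have $k\le d^{2-\phi}/\varepsilon$ under $\varepsilon$-DP, nor $k\le d^{3/2-\phi}/\varepsilon$ under $\varepsilon$-CDP.*

*Proof.* By uniform convergence for halfspaces, running the algorithm on $8k+O(d)$ examples gives a learner. Apply Theorem 3 with $r=1$ and $\phi/2$. ∎

## Discussion

Under pure privacy, properly learning a halfspace at the statistically optimal sample size is NP-hard, and Assumption 1 determines how many more examples restore tractability. Two questions remain open. First, our lower bounds use properness: a nonlinear hypothesis might remove the sparse noise in our construction and read the label without using $b$. We do not know the efficient sample complexity of improper learning. Second, the argument needs privacy for polynomially large groups, so it does not cover $(\varepsilon,\delta)$-DP with inverse-polynomial $\delta$. Corollary 1 thus rules out a near-linear bound in the pure and concentrated versions of the question of [KMMST25], but does not settle the approximate version.

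## A Proofs for Section 3

Both appendices use two standard Gaussian facts. A $1$-Lipschitz function of a standard Gaussian vector exceeds its mean by $t$ with probability at most $e^{-t^2/2}$. A $k\times l$ standard Gaussian matrix has expected operator norm at most $\sqrt k+\sqrt l$.

### A.1 Proof of Proposition 1

**Privacy.** Regard all iterates $w_{t,s}$ and all matrices $C_t+\Gamma_t$ as released. Given the earlier releases, the vector $u_{t,i}$, the membership of $i$ in $V_{t,s}$ and the weight $\pi_{t,i}$ depend only on example $i$. Each perceptron update therefore has sensitivity at most $2$, as does $C_t$ in Frobenius norm. By Lemma 1, steps 2 and 4 are each $\varepsilon_0$-CDP. The whole algorithm is $\sqrt{2T}\varepsilon_0=\varepsilon$-CDP.

**The perceptron.** Fix a round $t$, condition on the earlier rounds, and write $\sigma=2n/\varepsilon_0$. The sum $g=\sum_{i\in V_{t,s}}u_{t,i}$ satisfies $\langle g,w_{t,s}\rangle\le n$ and $\|g\|\le n$. Hence

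$$\mathbb E\|w_{t,s+1}\|^2\le\mathbb E\|w_{t,s}\|^2+3n^2+d\sigma^2.$$

It follows that for all $s\le n^2+1$,

$$\mathbb E\|w_{t,s}\|\le n(\sqrt3\,n+\sqrt d\,\sigma)\le4n^2\sqrt d/\varepsilon_0.$$

Since $\Sigma_t\succeq I$, Markov's inequality gives the claimed bound on $\|z\|$ with probability $0.99$.

Let $\rho_t=\|\sum_i\pi_{t,i}u_{t,i}\|$. Summing the updates gives
$$n^2\sum_i\pi_{t,i}u_{t,i}=w_{t,n^2+1}-\sum_s\zeta_{t,s}.$$
Thus $\mathbb E\rho_t\le\sqrt3+4\sqrt d/\varepsilon_0\le6\sqrt d/\varepsilon_0$. With probability at least $0.98$, we have both

$$\sum_t\rho_t\le600T\sqrt d/\varepsilon_0\le150T\beta\qquad\text{and}\qquad\max_t\|\Gamma_t\|\le\beta.\tag3$$

We will show that (3) implies

$$\frac1T\sum_{t,i}\pi_{t,i}\le\frac n{40}\qquad\text{and}\qquad\|\Sigma_t^{-1/2}u_i\|\ge\frac{\gamma^2}8\ \text{ for all }t,i.\tag4$$

This suffices. The first quantity in (4) is the average of $|V_{t,s}|$, so the selected pair has $|V_{t,s}|\le n/8$ with probability at least $4/5$. For $i\notin V_{t,s}$,
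$$\langle u_i,z\rangle=\|\Sigma_t^{-1/2}u_i\|\,\langle u_{t,i},w_{t,s}\rangle\ge\gamma^2/8.$$
The total failure probability is at most $0.01+0.02+0.2$.

**Case (a).** Here $\Sigma_1=I$ and $\gamma\sum_i\pi_{1,i}\le\langle z^\star,\sum_i\pi_{1,i}u_i\rangle\le\rho_1$. So (4) follows from (3) and the bound on $n$.

**Case (b).** Under (3), we have $C_t\preceq\widehat C_t\preceq C_t+2\beta I$. Let $z_t$ be the unit vector along $\Sigma_t^{1/2}z^\star$. Then $\langle u_{t,i},z_t\rangle\in[0,1]$, so

$$z_t^\top C_tz_t\le\sum_i\pi_{t,i}\langle u_{t,i},z_t\rangle\le\rho_t.$$

Consequently,

$$\log\big(z^{\star\top}\Sigma_{T+1}z^\star\big)=\sum_t\log(z_t^\top Q_tz_t)\le\eta\sum_t(\rho_t+2\beta)\le\frac T{100}.$$

The matrices $\Sigma_t$ increase with $t$. By Cauchy–Schwarz and the choice of $T$, for every $t\le T+1$,

$$u_i^\top\Sigma_t^{-1}u_i\ge\frac{\langle u_i,z^\star\rangle^2}{z^{\star\top}\Sigma_tz^\star}\ge\gamma^2e^{-T/100}\ge e^{-T/50}.\tag5$$

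As $e^{-T/100}\ge\gam^2/8$ with $\gam=\gamma$, this gives the second half of (4).

For the first half, define

$$\ell_{t,i}=u_{t,i}^\top Q_t^{-1}u_{t,i}=\frac{u_i^\top\Sigma_{t+1}^{-1}u_i}{u_i^\top\Sigma_t^{-1}u_i}\in(0,1].$$

Because $\eta C_t\preceq Q_t$, we have $\sum_i\pi_{t,i}\ell_{t,i}=\operatorname{tr}(Q_t^{-1}C_t)\le d/\eta$. Moreover, $\pi_{t,i}(1-\ell_{t,i})\le\log(1/\ell_{t,i})$. For each $i$ these logarithms telescope over $t$, and (5) bounds their sum by $T/50$. Therefore

$$\frac1T\sum_{t,i}\pi_{t,i}\le\frac d\eta+\frac n{50}\le\frac n{40},$$

where the last step uses $n\ge200d/\eta$, which (b) ensures. ∎

### A.2 Proof of Theorem 1

**Dimension reduction.** If $d>C\gamma^{-2}\log(100n)$, multiply the examples by an independent Gaussian matrix $J$ with $d'=\lceil C\gamma^{-2}\log(100n)\rceil$ rows and renormalize them. Apply the Johnson–Lindenstrauss lemma to the vectors $z^\star$, $u_i$ and $u_i\pm z^\star$. With probability $0.99$, the new sample has margin at least $\gamma/4$. A halfspace $z$ for the new examples corresponds to the halfspace $J^\top z$ for the original ones. For smaller $d$, set $d'=d$. In either case $d'=\widetilde O(D)$.

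**Concentrated privacy.** Run Algorithm 1 with margin parameter $\gamma'=\gamma/4$, using option (b) if $d\le1/\gamma$ and option (a) otherwise. In both cases $n=\widetilde O(\sqrt DR/\varepsilon)$ suffices.

Since $R\ge\sqrt D$, we may also take $n\ge Cd'$. By VC uniform convergence, with probability $0.99$ every halfspace in $\mathbb R^{d'}$ has empirical error within $1/8$ of its population error. The output thus has error at most $1/4$ with probability at least $0.75$.

**Pure privacy.** Run the same procedure with privacy parameter

$$\varepsilon'=\varepsilon\Big/\Big(C\sqrt{d'\log\big(2nd'/(\gamma\varepsilon)\big)}\Big).$$

Let $\Lambda$ be the corresponding norm bound in Proposition 1. Let $\mathcal Z$ be a grid of mesh $\gamma'^2/(8\sqrt{d'})$ covering $[-\Lambda,\Lambda]^{d'}$, and round the output to the nearest point of $\mathcal Z$. On the event of Proposition 1, rounding moves $z$ by at most $\gamma'^2/16$. The same $7n/8$ examples remain correctly classified.

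We have $\log|\mathcal Z|=O(d'\log(2nd'/(\gamma\varepsilon')))$. For large enough $C$, Lemma 1 therefore shows that the rounded output is $(\varepsilon/2,\delta)$-DP with $\delta=\varepsilon/(400|\mathcal Z|)$.

Finally, with probability $1/100$, replace the output by a uniform element of $\mathcal Z$. Every point of $\mathcal Z$ now has probability at least $1/(100|\mathcal Z|)$. The ratio of its probabilities under neighboring datasets is at most

$$e^{\varepsilon/2}+100|\mathcal Z|\delta=e^{\varepsilon/2}+\varepsilon/4\le e^\varepsilon.$$

The learner is thus $\varepsilon$-DP and succeeds with probability at least $0.74$. It uses $\widetilde O(\sqrt DR/\varepsilon')=\widetilde O(DR/\varepsilon)$ examples. ∎

## B Proofs for Section 4

### B.1 Proof of Proposition 2

We work in $\mathbb R^D$. We pad examples with $d-D$ zeros and discard the corresponding coordinates of the learner's output.

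**The test.** Set

$$v=16L^2/D,\qquad\lambda=80\sqrt D\,vW.$$

Draw $b\sim\mathsf N(0,vI_D)$ and, independently, $B\in\mathbb R^{D\times m}$ with i.i.d. $\mathsf N(0,\lambda^2)$ entries. For each example, draw the following independently:

- a uniform label $y\in\{\pm1\}$;
- standard Gaussian vectors $g$ and $\xi$;
- a set $J\subseteq[m]$ containing each $j$ independently with probability $p_j$, together with a vector $\nu\in\mathbb R^m$ that is standard Gaussian on $J$ and zero elsewhere.

Then set

$$a=ye_1+10\big(A^\top g+\nu/\tau\big),\qquad x=Ba+yb+\xi.\tag6$$

Run $\mathsf A$ on $S=(x_i/\|x_i\|,y_i)_{i\le n}$ to obtain $z$. **Accept** if $z\ne0$ and $\langle z,b\rangle\ge\|z\|/4$.

Let $P_{B,b}$ be the law of one example given $(B,b)$. We first check that it is essentially a valid input distribution.

**Lemma 2.** *With probability at least $0.99$ over $(B,b)$, the law $P_{B,b}$ is within total variation distance $1/(100n)$ of a distribution with margin $2\gamma$.*

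*Proof.* Let $b_\perp$ be the component of $b$ orthogonal to the range of $B$. This range has dimension at most $D/2$, and $D\ge10^6$. By Gaussian concentration, with probability at least $0.99$,

$$\|B\|\le3\lambda\sqrt D=3840L^2W,\qquad\|b\|\le5L,\qquad\|b_\perp\|\ge2L.$$

Fix such a pair and let $z^\star=b_\perp/\|b_\perp\|$. Each of the following five inequalities fails with probability at most $e^{-L^2/2}=1/(500n)$:

$$\|A^\top g\|\le2L\|A\|_F,\qquad|J|\le2\|p\|_1+L^2,\qquad\|\nu\|\le\sqrt{|J|}+L,$$

$$\|\xi\|\le\sqrt D+L,\qquad y\langle z^\star,\xi\rangle\ge-L.$$

The bound on $|J|$ follows from $\mathbb Ee^{|J|}\le e^{2\|p\|_1}$, and the others from Gaussian concentration.

When all five hold, $\|a\|\le20LH$ and
$$y\langle z^\star,x\rangle=\|b_\perp\|+y\langle z^\star,\xi\rangle\ge L.$$
Using (2), $\sqrt D\le1/\gamma$ and $L\ge3.5$, we also get

$$\|x\|\le10^5L^3WH+\sqrt D\le\frac{0.1L+1}\gamma\le\frac L{2\gamma}.$$

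Conditioning on the five inequalities gives the required distribution. ∎

**Spread instances.** Here accuracy forces the test to accept.

**Lemma 3.** *Suppose the instance is spread. For every $(B,b)$, each $z$ that the test rejects has error at least $1/3$ under $P_{B,b}$.*

*Proof.* The zero vector has error $1$, so assume $\|z\|=1$ and $\langle z,b\rangle<1/4$. Let $\theta=B^\top z$. Given $y$ and $J$,

$$y\langle z,x\rangle\sim\mathsf N\big(\theta_1+\langle z,b\rangle,\ 1+V\big),\qquad V=100\Big(\|A\theta\|^2+\tau^{-2}\sum_{j\in J}\theta_j^2\Big).$$

We claim that $\theta_1\le\sqrt V/10$ with probability at least $0.95$ over $J$. This is immediate if $\theta_1\le\|A\theta\|$. Otherwise $\theta_1>0$, and the spread condition applies to $\theta/\theta_1$. Then, with probability at least $1-e^{-3}>0.95$, the set $J$ contains an index with $|\theta_j|\ge\tau\theta_1$. This proves the claim.

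On this event, the mean of the Gaussian is at most $1/10+1/4=0.35$ times its standard deviation. The error is therefore at least
$$0.95\left(\frac12-\frac{0.35}{\sqrt{2\pi}}\right)>\frac13.\qquad∎$$

Fix $(B,b)$ as in Lemma 2. The sample $S$ is within total variation distance $0.01$ of a sample from a distribution with margin $\gamma$. With probability at least $2/3-0.01$, the output of $\mathsf A$ thus has error at most $1/4+0.01<1/3$ under $P_{B,b}$. By Lemma 3, the test accepts with overall probability at least $2/3-0.02>0.6$.

**Sparse instances.** Here we use only the privacy of $\mathsf A$. Let $\omega$ witness sparsity, and define

$$\widetilde B=B+b\omega^\top,\qquad\widetilde x_i=\widetilde Ba_i+\xi_i,\qquad\widetilde S=(\widetilde x_i/\|\widetilde x_i\|,y_i)_{i\le n}.$$

If $J_i$ misses $\operatorname{supp}\omega$, then (6) gives $\langle\omega,a_i\rangle=y_i$, and hence $\widetilde x_i=x_i$. Let $t$ count the indices $i$ for which $J_i$ meets $\operatorname{supp}\omega$. Then $S$ and $\widetilde S$ differ in at most $t$ examples, and $\mathbb Et\le n/G$.

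The pair $(b,\widetilde B)$ is jointly Gaussian, so we may write $b=\mu+b'$, where

$$\mu=\mathbb E[b\mid\widetilde B]=\frac{v\widetilde B\omega}{\lambda^2+v\|\omega\|^2}.$$

The remainder $b'$ is a centered Gaussian vector that is independent of $\widetilde B$ and has covariance at most $vI$. Our choice of $\lambda$ gives

$$\mathbb E\|\mu\|^2=\frac{Dv^2\|\omega\|^2}{\lambda^2+v\|\omega\|^2}\le\frac1{6400}.$$

By Markov's inequality, with probability at least $0.98$,

$$t\le100n/G\qquad\text{and}\qquad\|\mu\|\le1/8.\tag7$$

Condition on $\widetilde B$ and on all $(y_i,g_i,J_i,\nu_i,\xi_i)$, and assume (7). This fixes $\widetilde S$, $\mu$ and $t$, and leaves the law of $b'$ unchanged. Let $\mathbb P$ be the law of $(b',\mathsf A(S))$ and $\mathbb Q$ the law of $(b',\mathsf A(\widetilde S))$. Acceptance implies the event

$$E=\{(b',z):z\ne0,\ \langle z,b'\rangle\ge\|z\|/8\}.$$

Under $\mathbb Q$, the output $z$ is independent of $b'$. The Gaussian tail bound gives

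$$\mathbb Q(E)\le e^{-\kappa},\qquad\kappa:=\frac1{128v}=\frac D{2048L^2}\ge400.$$

By (2) and (7), $t\varepsilon\le10^{-4}\Delta/L^2$. Apply the group privacy bound of Lemma 1 for each value of $b'$ and average. Under either privacy notion,

$$D_{\rm kl}(\mathbb P\,\|\,\mathbb Q)\le10^{-4}D/L^2\le\kappa/4.$$

Data processing applied to the indicator of $E$ now yields

$$\mathbb P(E)\le\frac{D_{\rm kl}(\mathbb P\,\|\,\mathbb Q)+\log2}{\kappa}\le0.26.$$

Adding the probability that (7) fails, the test accepts with probability at most $0.28$. ∎

**Finite precision.** For a learner that reads bit strings, round the first $D$ coordinates of each normalized example to $\operatorname{poly}(d,\log n,\log(1/\gamma))$ bits. Rounding acts on examples separately, so $S$ and $\widetilde S$ still differ in at most $t$ places. The factor $2$ in Lemma 2 and the numerical slack in Lemma 3 absorb the perturbation. The rounded data and the outcome of the test can be simulated with finite-precision Gaussians up to negligible total variation distance.

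### B.2 Proof of Theorem 2

A Label Cover instance consists of a bipartite graph, an alphabet $[K]$, and a map $f_e:[K]\to[K]$ for each edge $e=(u,v)$. A labeling $\sigma$ satisfies $e$ if $f_e(\sigma_u)=\sigma_v$. The *value* of the instance is the largest fraction of edges that one labeling satisfies.

We use the following theorem of Dinur and Steurer [DS14]. For every constant $C'$, given an instance of size $N$ with $K\le N$, it is NP-hard to distinguish value $1$ from value at most $(\log N)^{-C'}$.

Suppose the learner in the theorem exists. Take $C'=C+2$ and $G=(\log N)^{C'}/3$. Our kernel instance has the distinguished variable $\theta_1$ and one variable for each vertex–label pair. Consider the equations

$$\sum_{l}\theta_{v,l}-\theta_1=0\qquad\text{for each right vertex }v,$$

$$\sum_{l':f_e(l')=l}\theta_{u,l'}-\theta_{v,l}=0\qquad\text{for each edge }e=(u,v)\text{ and each }l\in[K].$$

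Let $A$ be $4K$ times their coefficient matrix, and let $\tau=1/(2K^2)$. For a left vertex $u$, let $h_u$ be the fraction of edges incident to it, and set $p_{u,l}=h_u/G$. All other weights are zero. Both $m$ and $H$ are polynomial in $N$.

**Value one.** Take the indicator vector of a satisfying labeling and set $\omega_1=1$. This vector lies in the kernel, and its support has weight $1/G$. The instance is $(G,\sqrt m)$-sparse.

**Value at most $1/(3G)$.** Let $\theta_1=1$ and $\|A\theta\|\le1$, so that each equation holds up to $1/(4K)$. Every right vertex $v$ then has a label $\sigma_v$ with $\theta_{v,\sigma_v}\ge3/(4K)$. For each edge $e=(u,v)$, the variables $\theta_{u,l'}$ with $f_e(l')=\sigma_v$ sum to at least $1/(2K)$. One of these labels therefore belongs to

$$\mathcal L_u=\{l:|\theta_{u,l}|\ge\tau\}.$$

Label each $u$ uniformly from $\mathcal L_u$. By Jensen's inequality, the expected fraction of satisfied edges is at least

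$$\sum_u\frac{h_u}{|\mathcal L_u|}\ge\Big(\sum_uh_u|\mathcal L_u|\Big)^{-1}.$$

Hence $\sum_uh_u|\mathcal L_u|\ge3G$, and the instance is spread.

**Parameters.** Take $d$ to be a sufficiently large polynomial in $N$. Since $n\le\operatorname{poly}(d)$, we have $L^2=O(\log N)$, and the first two conditions in (2) hold. For large $N$ we also have $cG/L^2\ge(\log d)^C$, which gives the third. Repeating the test a constant number of times decides the Label Cover instance with bounded error, so $\mathsf{NP}\subseteq\mathsf{BPP}$. ∎

### B.3 Proof of Theorem 3

Set $\alpha=\phi/10$. Consider a hypergraph as in Assumption 1, with $m\le q^{1+\alpha}$ edges and incidence matrix $M\in\{0,1\}^{q\times m}$. Put

$$k=\lfloor q^{1-2\alpha}\rfloor,\qquad A=\lceil\sqrt q\rceil M,\qquad p_j=3/k,\qquad\tau=1/(4m).$$

Each choice of an edge to serve as column $1$ gives a kernel instance. All of them have scale

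$$H=\lceil\sqrt q\rceil\sqrt{8m}+4m\big(2+\sqrt{3m/k}\big)=O(q^{1+5\alpha/2}).$$

Let $G=k/(3q^\alpha)$ and $W=q^{\alpha/2}$.

**Shrinking hypergraphs.** The columns of a shrinking set are supported on fewer rows than there are columns, so they are linearly dependent. Normalize a dependency $\omega$ so that an entry of largest magnitude equals $1$, and take that edge as column $1$. Then $\|\omega\|\le W$ and $p(\operatorname{supp}\omega)\le3q^\alpha/k$. So at least one of the $m$ instances is $(G,W)$-sparse.

**Expanding hypergraphs.** We use the $\ell_1$ restricted isometry property of expanders [BGIKS08]:

$$\|M\theta\|_1\ge4\|\theta\|_1\qquad\text{whenever }|\operatorname{supp}\theta|\le k.\tag8$$

For completeness, here is its proof. Order the edges in the support by decreasing $|\theta_j|$. Call an incidence between an edge and a vertex *repeated* if that vertex lies in an earlier edge. By expansion, the first $t$ edges have at most $2t$ repeated incidences. Summation by parts then shows that the sum of $|\theta_j|$ over repeated incidences is at most $2\|\theta\|_1$. The triangle inequality at each vertex gives $\|M\theta\|_1\ge8\|\theta\|_1-2\cdot2\|\theta\|_1$, which is (8).

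Now take any edge as column $1$, and let $\theta_1=1$ and $\|A\theta\|\le1$. Then $\|M\theta\|_1\le\sqrt q\,\|M\theta\|\le1$. The set $U=\{j:|\theta_j|\ge\tau\}$ contains the index $1$. If $|U|\le k$, applying (8) to the restriction $\theta_U$ gives

$$4\le\|M\theta_U\|_1\le\|M\theta\|_1+8m\tau\le3,$$

a contradiction. Hence $p(U)\ge3$, and all $m$ instances are spread.

**Parameters.** Suppose the learner in the theorem exists. Choose the least $d$ for which $R\ge q^{1+4\alpha}$. Then $d=\operatorname{poly}(q)$, $R=\Theta(q^{1+4\alpha})$ and $L^2=O(\log q)$. For large $q$,

$$D\ge R\ge\max\{2m,L^2/c\},\qquad L^2WH=O(q^{1+3\alpha}\log q)\le cR\le c/\gamma.$$

Moreover, $G=\Theta(q^{1-3\alpha})$, whereas $R^{1-\phi}=O(q^{1-6\alpha})$. Thus $R^{1-\phi}\le cG/L^2$, and all of (2) holds.

Run the test $O(\log q)$ times on each of the $m$ instances. Declare the hypergraph expanding exactly when every empirical acceptance rate exceeds $0.45$. By Hoeffding's inequality and a union bound, this polynomial-time procedure is correct with probability $1-o(1)$, contradicting Assumption 1. ∎

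**Random hypergraphs expand.** We close by verifying the claim made after Assumption 1. Draw $m\le q^{1+\alpha}$ edges independently and uniformly. If $t\le k$ given edges cover fewer than $6t$ vertices, then at least $2t$ of their $8t$ vertex draws repeat an earlier vertex. For $q\ge16$, this has probability at most $2^{8t}(16t/q)^{2t}$.

There are at most $(em/t)^t$ sets of $t$ edges. A union bound therefore gives failure probability at most

$$\sum_{t=1}^k(Cq^\alpha t/q)^t\le\sum_{t\ge1}(Cq^{-\alpha})^t=o(1).$$

The edges are distinct with probability $1-o(1)$, so the same conclusion holds for uniformly random simple hypergraphs.
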